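# Corner Propagation: LP-Quality Bounds for Neural Network Verification in a Number of Passes Independent of Width and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Bound propagation verifiers such as $\beta$-CROWN replace a linear programming (LP) solver by a few passes over the network. At their optimal parameters they match the LP, but known bounds on the cost of getting there depend on the size of the network or on its conditioning. We show that neither dependence is needed. For every ReLU network with $L$ hidden layers, our algorithm, *corner propagation*, solves the triangle LP relaxation to within an $\eta$ fraction of the output range in $\mathrm{poly}(L/\eta)$ passes over the coefficients that CROWN already computes. The count does not depend on the width, the input dimension or the weights. Adding $D$ neuron split constraints, each enforced to relative tolerance $\eta$, costs a factor $O(\eta^{-2}\log(D+2))$. All the nested LPs that define the convex relaxation barrier can be solved, each to relative accuracy $\eta$, with $\mathrm{poly}(L/\eta)$ matrix multiplications in total. Removing any of these tolerances makes the problem P-hard with at most two hidden layers.

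## 1 Introduction

Many complete verifiers for neural networks use branch and bound (BaB). They split ReLU neurons into their two linear phases and bound the network on each subdomain. The standard bound is the LP built from the triangle relaxation [2]. It is expensive, especially when every intermediate bound is itself computed by an LP [3].

Wang et al. [1] showed how to avoid the LP solver. Their $\beta$-CROWN encodes split constraints by multipliers inside the backward pass of CROWN [4], and its optimum equals the LP value. In their experiments, 20 gradient steps per subdomain are enough to outperform LP-based verifiers by orders of magnitude. Their theory does not say how many steps are needed. This leaves a basic question: **can a verifier be as tight as the LP at the cost of bound propagation, on every network?**

General optimization theory does not give such a guarantee. Interior point methods solve a number of linear systems that grows with the network. First-order rates involve the norms of the weights and of the optimal multipliers, which can be exponential in the depth.

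We answer the question positively, up to a relative error $\eta$ and a factor $\mathrm{poly}(L/\eta)$. Our starting point is information that verifiers normally discard. Each intermediate bound comes with a proof, which is a nonnegative combination of earlier constraints. When the LP is rewritten in terms of these proofs, all cancellation disappears and it becomes a flow problem with nonnegative data. We solve that problem with a new algorithm and obtain three results.

- The LP is solved to relative accuracy $\eta$ in $\mathrm{poly}(L/\eta)$ passes, with no dependence on width or weights (Theorem 3.2). For fully connected networks and fixed $L$ and $\eta$, this is linear time once the intermediate bounds are known.
- All intermediate bounds are optimized to the same accuracy in matrix multiplication time, up to $\mathrm{poly}(L/\eta)$ (Theorem 3.5).
- The cost of split constraints is logarithmic in their number (Theorem 3.6).

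Every bound is sound and comes with an explicit dual certificate.

## 2 Background

### 2.1 The verification problem and its LP relaxation

The input $x$ lies in a box $\prod_i[l_i,u_i]$ with $l_i<u_i$, for example an $\ell_\infty$ ball. The network has $L\ge1$ hidden layers. Neuron $j$ has output $\hat z_j=\mathrm{ReLU}(z_j)$, where $z_j$ is affine in $x$ and in the outputs of earlier layers. The specification $f$ is affine in $x$ and all outputs. Convolutions and skip connections are allowed. The goal is to prove $f>0$ on the box.

Suppose intermediate bounds $l_j\le z_j\le u_j$ are given. Stable neurons are linear, and we substitute them out. For an unstable neuron ($l_j<0<u_j$), the LP requires $(z_j,\hat z_j)$ to lie in the triangle with corners $(l_j,0)$, $(0,0)$ and $(u_j,u_j)$. The barycentric weights of these corners are
$$
s_{j,-}=\frac{\hat z_j-z_j}{|l_j|},\qquad s_{j,0}=1-s_{j,-}-s_{j,+},\qquad s_{j,+}=\frac{\hat z_j}{u_j}.
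$$
We call $(j,0)$ the *kink*. An input has two corners, with weights defined by $x_i=l_is_{i,-}+u_is_{i,+}$ and $s_{i,-}+s_{i,+}=1$.

Each corner weight $s_e$ is an affine function of $(x,\hat z)$, and the feasible set of the LP is $P=\{s_e\ge0\text{ for all }e\}$. We identify a point of $P$ with its vector $s$ of weights, and write $p^*=\min_P f$.

### 2.2 CROWN bounds come with certificates

A *certificate* for an affine function $F$ is an identity of affine functions
$$
F=c_0+\sum_e c_es_e,\qquad c_0,c_e\ge0 .
$$
It proves $F\ge0$ on $P$. The intermediate bounds are *certified* if, for each unstable $j$, we have certificates for $z_j-l_j$ and $u_j-z_j$ that use only inputs and earlier layers.

A CROWN backward pass produces such a certificate. Each step discards a nonnegative multiple of an input corner weight or of one of the two slacks
$$
\hat z_j-\alpha z_j=\alpha|l_j|s_{j,-}+(1-\alpha)u_js_{j,+},\qquad 
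\frac{u_j(z_j-l_j)}{u_j-l_j}-\hat z_j=\frac{u_j|l_j|}{u_j-l_j}\,s_{j,0}.
$$
This holds for all slopes $\alpha\in[0,1]$, including slopes optimized separately for each bound [1, 5]. Bounds from interval arithmetic or from exact LPs also have certificates.

### 2.3 Branch and bound and neuron split constraints

Splitting neuron $j$ to its active phase ($\hat z_j=z_j\ge0$) is the constraint $s_{j,-}=0$. Splitting it to its inactive phase is $s_{j,+}=0$. A subdomain with $D$ splits is therefore given by $D$ forbidden corners $e_1,\dots,e_D$, and its LP is
$$
\min\{f(s): s\in P,\ s_{e_1}=\dots=s_{e_D}=0\}. \tag{1}
$$
This is the LP of [1], with closed split inequalities and the intermediate bounds of the root. We say a split holds to *tolerance* $\eta$ if $s_{e_i}\le\eta$. For an active split this means $\hat z_j-z_j\le\eta|l_j|$, so at most an $\eta$ fraction of the excluded interval $[l_j,0]$ survives.

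## 3 Corner Propagation for Incomplete and Complete Verification

We first rewrite the LP as a flow problem and state the main theorem. We then give the algorithm, and apply it to intermediate bounds and to BaB. Proofs are in Appendix A.

### 3.1 The LP as a flow of nonnegative resources

Put the inputs at level $1$ and hidden layer $i$ at level $i+1$, and let $\Lambda=L+1$. With $\theta_j=|l_j|/(u_j-l_j)$, each unstable neuron satisfies
$$
s_{j,+}+\theta_js_{j,0}=\frac{z_j-l_j}{u_j-l_j},\qquad 
s_{j,-}+(1-\theta_j)s_{j,0}=\frac{u_j-z_j}{u_j-l_j}.
$$
We view these two normalized distances as *resources* that the neuron spends on its corners. An input has one resource, with equation $s_{i,-}+s_{i,+}=1$. Replacing the right-hand sides by their certificates gives one identity for each resource $g$:
$$
\sum_e m_{ge}s_e=S_g(s),\qquad S_g(s):=h_g+\sum_eC_{ge}s_e. \tag{2}
$$
We call the left side the *demand* and $S_g$ the *supply*. Here $0\le m_{ge}\le1$ and $h,C\ge0$, and $S_g$ involves only earlier levels. A pair $(g,e)$ with $m_{ge}>0$ is an *arc*. Each resource has two arcs. A kink has two arcs, and every other corner has one.

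Now allow resources to be wasted:
$$
Q=\Big\{s\ge0:\ \sum_e m_{ge}s_e\le S_g(s)\ \text{ for all } g\Big\}.
$$

**Lemma 3.1 (Monotone form).** *We have $P\subseteq Q$, and for every $s\in Q$ there is $s'\in P$ with $s'\ge s$.*

If $U$ is a certified *upper* bound on $f$, then $U-f=r_0+r^\top s$ with $r_0,r\ge0$. By the lemma, minimizing $f$ over $P$ is the same as maximizing $r^\top s$ over $Q$. The latter problem has only nonnegative coefficients.

A **pass** is one multiplication by $C$ or $C^\top$, done level by level, with $O(1)$ further real operations per corner. For a fully connected network of width $n$, the matrix $C$ has $O(L^2n^2)$ entries. CROWN spends $O(L^2n^3)$ operations to produce them. Throughout, $\tilde O$ hides only powers of $\log(2L/\eta)$.

**Theorem 3.2 (Corner propagation bound).** *Consider any ReLU network with $L$ hidden layers and certified intermediate bounds. Given $r\ge0$ and $\eta\in(0,1]$, corner propagation makes $\tilde O(L^9\eta^{-5})$ passes. It returns a point $s\in P$, a number $B\le(1+\eta)\,r^\top s$, and a certificate that the objective is at most $B$ on $P$.*

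*In particular, given any certified upper bound $U$ on $f$, it returns a certified lower bound $\underline f$ with*
$$
p^*-\eta\,(U-p^*)\ \le\ \underline f\ \le\ p^* .
$$

The polynomial dependence on depth is the delicate part, because $P$ need not have a well-centered point. For example, take a binary tree of neurons with bounds $[-1,1]$, where the children of $j$ have pre-activations $2s_{j,+}-1$ and $s_{j,0}-1$. The supplies $(z+1)/2$ of the two children sum to that of their parent. So at every feasible point, some supply is at most $2^{1-L}$.

We get around this by using the fact that the two supplies of a neuron sum to $1$. At a fixed feasible point, at most one of them is small. We allow an additive error on the large one and only a multiplicative error on the small one.

### 3.2 The algorithm and its connection to the dual problem

Fix the parameters
$$
\varepsilon=\frac{\eta}{12},\quad \xi=\frac{\varepsilon}{\Lambda},\quad k=\Big\lceil\frac{\Lambda}{\varepsilon}\Big\rceil,\quad \delta=\frac1{2k\Lambda^2},\quad M=\frac{2^{\Lambda+1}}{\xi},
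$$
$$
H=\Lambda\ln(2M),\quad K=\frac{2(H+1)}{\varepsilon},\quad \gamma=\frac{\xi}{2K},\quad T=\Big\lceil\frac{8K}{\xi^2}\Big\rceil .
$$

**Preprocessing.** One forward pass computes the *envelope*
$$
S^\sharp_g=S_g(s^\sharp),\qquad s^\sharp_e=\min_{g:\,m_{ge}>0}S^\sharp_g/m_{ge}.
$$
Let $s^\flat$ equal $2^{-i}s^\sharp$ on level $i$. Since each resource has two arcs, induction on the level gives
$$
s\le s^\sharp\ \text{ for all } s\in Q,\qquad s^\flat\in Q,\qquad S_g(s^\flat)\ge2^{-\Lambda}S^\sharp_g. \tag{3}
$$
An arc is *idle* if $S_g^\sharp/m_{ge}>Ms^\sharp_e$. Only a kink can have an idle arc, and it has at most one. A kink with no idle arc is *contested*.

Fix any $s^0\in P$. For each neuron, choose a resource with $S_g(s^0)\ge1/2$ and call it *far*. The other resource is *near*.

**Slopes and flows.** A kink needs both of its resources, so its weight is a minimum of two amounts. We relax this minimum to an average. *Slopes* are numbers $a_{ge}\ge0$ on the arcs, with $\sum_ga_{ge}=1$ and $a_{ge}=0$ on idle arcs. They play the role of the $\alpha$ parameters in CROWN. An *$a$-flow* is a vector $\phi\ge0$ on the arcs such that
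$$
\sum_em_{ge}\phi_{ge}\le S_g(s)\ \text{ for all } g,\qquad\text{where } s_e=\sum_ga_{ge}\phi_{ge}.
$$
Its *value* is $r^\top s$.

**Backward and forward passes.** Given slopes $a$ and *discounts* $d_{ge}\in(0,1]$, the backward pass computes dual prices:
$$
v_e=r_e+\sum_gC_{ge}y_g,\quad \pi_{ge}=\frac{d_{ge}a_{ge}v_e}{m_{ge}},\quad y_g=\Big(\tfrac12\sum_e\pi_{ge}^k\Big)^{1/k},\quad Y=\sum_gh_gy_g. \tag{4}
$$
The power mean replaces the hard choice of the better corner. The forward pass spends each resource according to these prices:
$$
w_{ge}=\tfrac12\Big(\frac{\pi_{ge}}{y_g}\Big)^{k-1},\quad \phi_{ge}=\frac{d_{ge}w_{ge}S_g(s)}{m_{ge}},\quad s_e=\sum_ga_{ge}\phi_{ge},\quad \mu_{ge}=a_{ge}\phi_{ge}v_e. \tag{5}
$$
We set $w_{ge}=0$ if $y_g=0$.

The inner routine discounts all overloaded arcs at once. It stops when they carry little value, or when the prices prove that the target $V$ cannot be exceeded by much.

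> **Route$(a,V)$.** Set $d=1$ and repeat:
> 1. Compute (4) and (5). If $Y<V$, return the certificate (7) of Appendix A.2.
> 2. Let $O$ be the set of arcs with $\phi_{ge}>KY/V$.
> 3. If $\sum_O\mu_{ge}\le\varepsilon Y$, redo the forward pass with the same $w$ and with $\phi=0$ on $O$. Return the result multiplied by $V/Y$.
> 4. Otherwise multiply $d$ by $e^{-\delta}$ on $O$.

**Lemma 3.3.** *Let $V>0$ and $V\ge2^{-\Lambda}r^\top s^\sharp$. Route makes $O(H/(\delta\varepsilon))$ passes. It returns either a certified bound $B\le e^{2\varepsilon}V$, or an $a$-flow with $\phi\le K$ and value at least $(1-\varepsilon)V$.*

The outer routine learns the slopes, separately at each kink.

> **Test$(V)$.** Give every contested kink $a_{\rm far}=0$ and $a_{\rm near}=1$. Repeat $T$ times:
> 1. Call Route$(a,V)$. If it returns a certificate, return it.
> 2. At each contested kink, set $a_{\rm far}\leftarrow\mathrm{clip}_{[0,1]}\big(a_{\rm far}+\gamma(\phi_{\rm near}-\phi_{\rm far})\big)$ and $a_{\rm near}\leftarrow1-a_{\rm far}$.
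>
> Finally, average the $T$ flows, repair the average by (9) of Appendix A.3, and apply Lemma 3.1.

**Lemma 3.4.** *For $V$ as in Lemma 3.3, Test returns either a certified bound $B\le e^{2\varepsilon}V$, or a point $s\in P$ with $r^\top s\ge(1-3\varepsilon)V$.*

Corner propagation is a binary search over $V$ using Test.

### 3.3 Joint optimization of intermediate bounds

The *convex relaxation barrier* [3] is the bound obtained when every interval $[l_j,u_j]$ is the exact LP range of $z_j$ given the earlier intervals. This takes two LPs per neuron. In [1], the intermediate bounds are instead tightened through a non-convex problem, with no rate.

For an interval $I$ of length $\Delta$, let $I^{+\eta}$ be $I$ extended by $\eta\Delta$ at each end. The *$\eta$-barrier* is defined like the barrier, except that each exact LP range $I$, including that of $f$, is replaced by $I^{+\eta}$.

**Theorem 3.5.** *Let $\eta\in(0,1/2]$. Given only the network and the input box, one can compute certified intervals for all neurons and for $f$ with the following properties.*

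1. *Each interval lies in $I^{+\eta}$, where $I$ is the exact LP range given the intervals computed for earlier layers.*
2. *Each interval is at least as tight as that of the $\eta$-barrier.*

*The total cost is that of $\mathrm{poly}(L/\eta)$ products of $N\times N$ matrices, where $N$ is the number of inputs and neurons.*

Thus all the nested LPs together cost no more than $\mathrm{poly}(L/\eta)$ times the best known bound for a single dense LP of this size [11].

### 3.4 Corner propagation with branch and bound

At a node of the search tree, BaB must decide whether (1) exceeds a threshold $t$, usually $t=0$. Let $U\ge t$ be a certified upper bound on $f$, and suppose $R:=U-p^*>0$.

**Theorem 3.6.** *For any $D$ split constraints and any $\eta\in(0,1]$, after $\tilde O(L^9\eta^{-7})\cdot\log(D+2)$ passes one obtains either*

1. *a certificate that $f>t$ at every feasible point of (1), or*
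2. *a point of $P$ that satisfies every split to tolerance $\eta$ and has $f\le t+\eta R$.*

The subdomain may be thin or infeasible; no constraint qualification is assumed.

**Corollary 3.7.** *The procedure closes every subdomain for which some multipliers $\beta\ge0$ satisfy*
$$
\min_P\Big(f+\sum_i\beta_is_{e_i}\Big)>t+\eta\,(R+\|\beta\|_1).
$$
*Every BaB tree whose leaves all have LP value (1) greater than $t$ is closed by the procedure for all sufficiently small $\eta$.*

## 4 Limits of Few-Pass Verification

Our theorems allow three errors: in the objective, in the splits, and in the intermediate bounds. At fixed depth a pass is highly parallel. The next result shows that no algorithm in NC can remove any of the three, unless $\mathrm{P}=\mathrm{NC}$.

**Theorem 4.1.** *The following problems are P-hard.*

1. *Computing $p^*$ to exponentially small error, with one hidden layer.*
2. *Deciding whether (1) equals $-1$ or is infeasible, with two hidden layers, certified bounds, $R\le1$ and a single exact split.*
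3. *Deciding whether the exact barrier equals $-1$ or $0$, with two hidden layers.*

## 5 Related Work

The triangle relaxation is due to Ehlers [2]. Wong and Kolter [6] and Zhang et al. [4] bound it in one backward pass, and Salman et al. [3] identified its optimum as the limit of such methods. Xu et al. [5] optimize the slopes by gradient ascent, and Wang et al. [1] add split multipliers. Other specialized solvers use Lagrangian decomposition [7], a non-convex reformulation [8], or operator splitting [9]. Batched first-order methods have also been used for bound tightening in integer programming [10]. To our knowledge, none of these has an iteration bound independent of both width and weights. General interior point methods [11] reach high accuracy, but use a number of iterations polynomial in the dimension.

Our algorithm draws on parallel solvers for packing and covering LPs [12, 13]. Those results do not apply directly, because both sides of (2) are variables. Combining online learning with an oracle of bounded width goes back to Plotkin, Shmoys and Tardos [14]. The slope update is online gradient descent [15], and Theorem 3.6 uses exponential weights [16]. Route is inspired by flow algorithms for graphs of small depth, which spread flow over many good paths at once [17, 18]. Theorem 4.1 adapts the classical encoding of circuits as LPs [19]. Our contributions are the monotone form of the verification LP and the algorithm that solves it with polynomial dependence on depth alone.

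## 6 Conclusion

The triangle LP can be solved to any fixed relative accuracy in a number of passes that depends only on the depth, and polynomially so. Three facts make this possible. Certificates of intermediate bounds remove all cancellation. Smoothed routing relieves all overloaded arcs in parallel. At most one resource per neuron is scarce at a reference point, so each slope can be learned at a fixed scale.

**Limitations.** The exponents are large and unoptimized, and we report no experiments. The guarantee is for a new algorithm, not for the optimizer used in [1]. A pass uses the certificate matrix, which can be much larger than the weights of a convolutional network. We count exact real operations, including roots. Finally, the tolerances can matter: the $\eta$-barrier can be much weaker than the exact barrier, and we do not bound the $\eta$ needed to reproduce an arbitrary exact BaB tree.

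## A Proofs for Corner Propagation

### A.1 Proof of Lemma 3.1

The inclusion $P\subseteq Q$ follows from (2). Given $s\in Q$, we build $s'\ge s$ level by level. At each input, increase the weights until they sum to $1$.

Suppose the earlier levels of $s'$ are feasible for the LP. They determine $z_j$, and the two supplies $S_g(s')$ of neuron $j$ equal $(z_j-l_j)/(u_j-l_j)$ and $(u_j-z_j)/(u_j-l_j)$. Since $C\ge0$, each is at least $S_g(s)$, and so at least the demand under $s$.

Keep $s_{j,0}$, and increase $s_{j,+}$ and $s_{j,-}$ until both demands equal their supplies. Adding the two equalities shows that the three weights sum to $1$. The first equality then gives $z_j=l_js'_{j,-}+u_js'_{j,+}$. So setting $\hat z_j=u_js'_{j,+}$ gives a point of the triangle with these weights. The construction takes one pass. ∎

### A.2 Proof of Lemma 3.3

**Flows and paths.** By (4), (5) and Jensen's inequality,
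$$
\sum_ew_{ge}\le1,\qquad \sum_ew_{ge}\pi_{ge}=y_g,\qquad \pi_{ge}\le\sigma y_g,\quad\text{where }\sigma=2^{1/k}.
$$
The first inequality and $d\le1$ show that (5) is an $a$-flow.

A *path* is a sequence of arcs $(g_1,e_1),\dots,(g_q,e_q)$ at increasing levels. Its weight is
$$
h_{g_1}\cdot\prod_{i=1}^q\frac{d_{g_ie_i}w_{g_ie_i}a_{g_ie_i}}{m_{g_ie_i}}\cdot\prod_{i=1}^{q-1}C_{g_{i+1}e_i}\cdot r_{e_q}.
$$
Expanding the backward recursion with $y_g=\sum_ew_{ge}\pi_{ge}$ shows that $Y$ is the total weight of all paths. Expanding the forward recursion shows the same for $r^\top s$. Likewise, $\mu_{ge}$ is the total weight of the paths through $(g,e)$.

**The flow returned in step 3.** Zeroing the arcs of $O$ deletes the paths through them. This loses at most $\sum_O\mu_{ge}\le\varepsilon Y$ in value and increases no flow. Since $h\ge0$ and $V/Y\le1$, multiplying an $a$-flow by $V/Y$ gives an $a$-flow. The result has $\phi\le K$ and value at least $(1-\varepsilon)V$.

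**Initial value of $Y$.** We claim that every $a$-flow has $s\le M^is^\sharp$ on level $i$. By induction, a non-idle arc at level $i$ has
$$
\phi_{ge}\le M^{i-1}S^\sharp_g/m_{ge}\le M^is_e^\sharp,
$$
and idle arcs have slope $0$. This proves the claim. Hence the initial value is $Y_0\le M^\Lambda r^\top s^\sharp\le e^HV$.

**Progress in step 4.** Multiply the discounts on $O$ by $e^{-\tau}$, for $\tau\in[0,\delta]$. A price that is zero stays zero, and a positive price stays positive. Since $w_{ge}=\partial y_g/\partial\pi_{ge}$ when $y_g>0$, the chain rule gives
$$
\frac{dY}{d\tau}=-\sum_O\mu_{ge}(\tau).
$$
The power mean is monotone and homogeneous. By backward induction, every $v_e$, $\pi_{ge}$ and $y_g$ is therefore multiplied by a factor in $[e^{-\Lambda\tau},1]$. So each product $d_{ge}w_{ge}$ is multiplied by at least $e^{-k\Lambda\tau}$.

A path has at most $\Lambda$ arcs, so its weight is multiplied by at least $e^{-k\Lambda^2\delta}\ge1/2$. Integrating over $\tau$, iteration $b$ satisfies
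$$
Y_b-Y_{b+1}\ \ge\ \frac\delta2\sum_O\mu_{ge}\ >\ \frac{\delta\varepsilon}2\,Y_b. \tag{6}
$$
Since $Y_0\le e^HV$, Route stops after $O(H/(\delta\varepsilon))$ iterations.

**The cost of the discounts.** Suppose Route stops with $Y<V$. Using the final prices and discounts, define
$$
\zeta_e=\sum_g(1-d_{ge})a_{ge}v_e.
$$
Each discount of an arc increases $1-d_{ge}$ by at most $\delta$, and $v_e$ never increases. If the arc is discounted in iteration $b$, then at that time
$$
a_{ge}v_e=\frac{\mu_{ge}}{\phi_{ge}}\le\frac{\mu_{ge}V}{KY_b}.
$$
Summing over arcs and iterations and using the first inequality in (6), we get
$$
\sum_e\zeta_e\le\frac{2V}{K}\sum_b\frac{Y_b-Y_{b+1}}{Y_b}\le\frac{2V}K(H+1)=\varepsilon V.
$$
Here the last term of the sum over $b$ is at most $1$, and the other terms add up to at most $\ln(Y_0/V)\le H$.

**The certificate.** We have
$$
v_e=\sum_gm_{ge}\pi_{ge}+\zeta_e\le\sigma\sum_gm_{ge}y_g+\zeta_e.
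$$
Put $y'_g=\sigma^{\Lambda+1-i}y_g$ on level $i$, and $\zeta'=\sigma^\Lambda\zeta$. For a corner $e$ at level $i$,
$$
r_e+\sum_gC_{ge}y'_g\ \le\ \sigma^{\Lambda-i}v_e\ \le\ \sum_gm_{ge}y'_g+\zeta'_e .
$$
Let $\kappa_e\ge0$ be the right side minus the left side. Multiplying by $s_e$, summing, and using the identities (2) gives
$$
B-r^\top s=\sum_e\kappa_es_e+\sum_e\zeta'_e(1-s_e),\qquad B:=\sum_gh_gy'_g+\sum_e\zeta'_e. \tag{7}
$$
Each $1-s_e$ is the sum of the other corner weights of the same neuron or input, so (7) is a certificate. Finally, $\sigma^\Lambda\le e^\varepsilon$, so $B\le\sigma^\Lambda(1+\varepsilon)V\le e^{2\varepsilon}V$. ∎

### A.3 Proof of Lemma 3.4

Suppose all $T$ calls return flows, and let $\bar\phi$ and $\bar s$ be the averages. Since $S_g$ is affine, $\sum_em_{ge}\bar\phi_{ge}\le S_g(\bar s)$.

**Regret at one kink.** Fix a contested kink. In round $t$, let $a_t$ be its far slope, and let $p_t,q_t\in[0,K]$ be its near and far flows. Its weight in that round is $p_t+a_t(q_t-p_t)$.

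For every $c\in[0,1]$, the optimality condition for projection onto $[0,1]$ gives
$$
(a_{t+1}-c)(q_t-p_t)\le\frac{(a_t-c)^2-(a_{t+1}-c)^2}{2\gamma}.
$$
Let $J=\sum_t|a_{t+1}-a_t|$. Since $a_1=0$,
$$
\sum_t(a_t-c)(q_t-p_t)\le\frac{c^2}{2\gamma}+KJ.
$$
The total increase of $a_t$ is at most $\gamma\sum_tp_t$, and the total decrease is at most $\gamma\sum_tq_t$. The total increase exceeds the total decrease by a number in $[0,1]$. Hence
$$
J\le2\gamma\sum_tp_t\qquad\text{and}\qquad J\le1+2\gamma\sum_tq_t.
$$
Use the first bound with $c=0$ and the second with $c=1$. As $2\gamma K=\xi$ and $(K/\xi+K)/T\le\xi/4$, we obtain
$$
\bar s_e\le(1+\xi)\,\bar\phi_{\rm near},\qquad \bar s_e\le(1+\xi)\,\bar\phi_{\rm far}+\xi/4. \tag{8}
$$
The near bound has no additive term. At any corner that is not a contested kink, $\bar s_e=\bar\phi_{ge}$ on its unique non-idle arc.

**Repair.** Let $s^{\rm ref}=(s^0+s^\flat)/2\in Q$. By (3) and the choice of $M$, every resource has $\xi S_g(s^{\rm ref})\ge S^\sharp_g/M$. Every far resource also has $S_g(s^{\rm ref})\ge1/4$. On level $i$, define
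$$
s'=\lambda_i\bar s+\nu_is^{\rm ref},\qquad \lambda_i=\frac{1-\varepsilon}{(1+\xi)^i},\qquad \nu_i=(\Lambda-i)\xi. \tag{9}
$$
We show $s'\in Q$ by induction on the level.

Fix a resource $g$ at level $i$. Both coefficients decrease with $i$, and $\lambda_0+\nu_0=1$. Therefore
$$
S_g(s')\ge\lambda_{i-1}S_g(\bar s)+\nu_{i-1}S_g(s^{\rm ref}). \tag{10}
$$
The demand of $\nu_is^{\rm ref}$ is at most $\nu_iS_g(s^{\rm ref})$. So it suffices to prove
$$
\lambda_i\sum_em_{ge}\bar s_e\le\lambda_{i-1}\sum_em_{ge}\bar\phi_{ge}+\xi S_g(s^{\rm ref}).
$$
By (8) and the remark after it, $\lambda_i\bar s_e\le\lambda_{i-1}\bar\phi_{ge}$ on every arc of $g$, except possibly its one arc to a kink. There are two exceptional cases.

- *The arc is the far arc of a contested kink.* By (8), the excess is at most $\xi/4\le\xi S_g(s^{\rm ref})$.

- *The arc is idle.* Then the other arc $(g',e)$ of the kink attains the minimum defining $s^\sharp_e$, and $\bar s_e=\bar\phi_{g'e}$. By the induction hypothesis, $s'\le s^\sharp$ on earlier levels. Applying (10) to $g'$ gives
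$$
\lambda_i\bar s_e\le\frac{\lambda_{i-1}S_{g'}(\bar s)}{m_{g'e}}\le\frac{S_{g'}(s')}{m_{g'e}}\le s^\sharp_e .
$$
So the excess is at most $m_{ge}s^\sharp_e<S^\sharp_g/M\le\xi S_g(s^{\rm ref})$.

Thus $s'\in Q$. Its value is at least
$$
\lambda_\Lambda r^\top\bar s\ge(1-\varepsilon)^2e^{-\varepsilon}V\ge(1-3\varepsilon)V.
$$
Lemma 3.1 gives a point of $P$ with at least this value. ∎

### A.4 Proof of Theorem 3.2

If $r^\top s^\sharp=0$, then $Y_0=0$ by the bound in A.2, and (7) with $d=1$ gives $B=0$.

Otherwise let $V_i=e^{i\varepsilon}2^{-\Lambda}r^\top s^\sharp$, for $i$ from $0$ up to the first index with $V_i\ge2r^\top s^\sharp$. At index $0$, applying Lemma 3.1 to $s^\flat$ gives a point of value at least $V_0$. At the last index, Test must return a certificate, because by (3) no point has value above $r^\top s^\sharp$.

A binary search with $O(\log(\Lambda/\varepsilon))$ tests finds an index $i$ with a point $s$ for $V_i$ and a certificate for $V_{i+1}$. Then
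$$
B\le e^{3\varepsilon}V_i\le\frac{e^{\eta/4}}{1-\eta/4}\,r^\top s\le(1+\eta)\,r^\top s .
$$
Each test makes $O(TH/(\delta\varepsilon))=O(H^2\Lambda^5\varepsilon^{-5})$ passes, and $H=O(\Lambda^2+\Lambda\log(1/\varepsilon))$. This gives the stated count.

For the last claim, write $U-f=r_0+r^\top s$ and put $\underline f=U-r_0-B$. Then (7) certifies $f\ge\underline f$, and
$$
p^*-\underline f=B-\max_Pr^\top s\le\eta\max_Pr^\top s\le\eta(U-p^*).\qquad ∎
$$

### A.5 Proof of Theorem 3.5

Process the layers in order. Let $P$ be the relaxation of the layers already processed. Let $z$ be a pre-activation in the next layer, or $f$ itself, and let its range over $P$ have length $\Delta$.

**A starting interval.** The input weights $s_{i,+}$ and the kink weights $s_{j,0}$ form an affine coordinate system, because they determine $(x,\hat z)$ layer by layer. Write $z=c_0+\sum c_es_e$ in these coordinates. The inequalities $0\le s_e\le1$ certify an interval for $z$ of length $\sum|c_e|$. We claim that this is at most $2\cdot4^\Lambda\Delta$.

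Property 1 for the earlier layers and $\eta\le1/2$ give $\max_PS_g\ge1/2$ for every resource. Hence $S_g^\sharp\ge1/2$. By (3) and Lemma 3.1, some $s^*\in P$ has all supplies at least $\rho=2^{-\Lambda-1}$.

We show by induction that the relaxation of the first $i$ levels contains an axis-parallel cube of side $\rho2^{-i}$. This is clear for the inputs. Given such a cube $Z$, consider $(Z+s^*)/2$, with $s^*$ restricted to these levels. On this smaller cube, all supplies of the next level are at least $\rho/2$. So each new kink weight can take any value in $[0,\rho/2]$, which completes the induction.

It follows that $\Delta\ge\rho2^{-\Lambda}\sum|c_e|$, as claimed.

**Refinement.** Apply Theorem 3.2 with accuracy $\eta/2$, alternately to $z$ and $-z$. Each call uses the latest certified bound on the opposite side. If $E_b$ is the error of the bound from call $b$, then
$$
E_0\le2\cdot4^\Lambda\Delta,\qquad E_{b+1}\le\frac\eta2(\Delta+E_b).
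$$
So $E_b\le\frac23\eta\Delta+(\eta/2)^bE_0\le\eta\Delta$ for all $b\ge\Lambda+2$. After $\Lambda+3$ calls both endpoints satisfy property 1, and (7) supplies the certificates needed by later layers.

Property 2 follows by induction. Smaller intervals give a smaller relaxation, and $I\mapsto I^{+\eta}$ preserves inclusion.

All neurons of a layer use the same matrix $C$. Running their passes together turns each level of a pass into one matrix product, which gives the stated cost. ∎

### A.6 Proofs of Theorem 3.6 and Corollary 3.7

Theorem 3.2 with accuracy $1$ gives a certified $\underline f$ such that $R':=U-\underline f$ lies in $[R,2R]$. If $\underline f>t$, we are done. Otherwise define
$$
\psi_0=(t-f)/R',\qquad \psi_i=-s_{e_i}\quad(1\le i\le D).
$$
These functions take values in $[-1,1]$ on $P$. Up to an additive constant, they equal $(U-f)/R'$ and $1-s_{e_i}$, which have certificates and are at most $1$ on $P$.

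So for any probability vector $\omega$, Theorem 3.2 with accuracy $\eta/4$ gives a certified upper bound $B_\omega$ on $\omega^\top\psi$ over $P$, and a point $s\in P$ with $\omega^\top\psi(s)\ge B_\omega-\eta/4$.

If $B_\omega<0$, then every feasible point of (1) has $\omega_0\psi_0<0$, and hence $f>t$. This is the first outcome.

Otherwise $\omega^\top\psi(s)\ge-\eta/4$. We update $\omega$ by exponential weights with loss vector $\psi(s)$, and repeat. For losses in $[-1,1]$, the average regret over $T'$ rounds is at most $\sqrt{2\ln(D+1)/T'}$ [16, Theorem 2.2]. This is at most $\eta/4$ for some $T'=O(\eta^{-2}\log(D+2))$.

If no round gives the first outcome, the average of the $T'$ points lies in $P$ and has $\psi_i\ge-\eta/2$ for all $i$. Since $R'\le2R$, this is the second outcome.

For the corollary, a point as in the second outcome has $f+\sum_i\beta_is_{e_i}\le t+\eta(R+\|\beta\|_1)$, so the hypothesis excludes it. If the second outcome occurs at a leaf for arbitrarily small $\eta$, then compactness of $P$ gives a feasible point of (1) with $f\le t$. As a tree has finitely many leaves, the last claim follows. ∎

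### A.7 Proof of Theorem 4.1

We reduce from the circuit value problem, which is P-complete [19]. Give each of the $n$ gates, in topological order, a variable $x_i\in[0,1]$. Write the following constraints as inequalities $Ax\le b$:

- each input gate equals its given value;
- a NOT gate satisfies $x_i=1-x_j$;
- an AND gate satisfies $x_i\le x_j$, $x_i\le x_{j'}$ and $x_i\ge x_j+x_{j'}-1$;
- the output satisfies $x_n\ge1$.

Let $G(x)=\sum_i\mathrm{ReLU}((Ax-b)_i)$. If the circuit is true, then $\min G=0$. For every $x$, induction shows that $x_i$ is within $(2^i-1)G(x)$ of the Boolean value of gate $i$. If the circuit is false, this and $1-x_n\le G(x)$ give $G(x)\ge2^{-n}$.

The LP minimum of $G$ equals its true minimum, because the relaxation enforces $\hat z\ge\mathrm{ReLU}(z)$. This proves part 1.

Add one neuron $z=1-2^{n+1}G$ and let $f=-\mathrm{ReLU}(z)$. Interval arithmetic certifies $l\le z\le1$ for some $l<0$. So we may take $U=0$, and then $R\le1$.

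If the circuit is true, $z=1$ is attained. Then both the exact barrier and the LP with the split $z\ge0$ equal $-1$. If the circuit is false, $z\le-1$ throughout the relaxation. Then the split is infeasible, and the exact barrier finds the neuron inactive and equals $0$.

All these constructions use logarithmic space, which proves parts 2 and 3. ∎
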